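# Exact and Efficient Permutation Inference for Incomplete Paired Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for equal mean functions of paired curves when some subjects contribute only one curve. The available permutation tests need balanced missingness or equal covariance functions to be asymptotically valid, and the available bootstrap tests carry no finite-sample guarantee. We construct permutation tests that have size exactly $\alpha$ under exchangeability and asymptotic size $\alpha$ under the whole null hypothesis. Covariance functions and missingness proportions may differ between the arms, and the moment and entropy conditions of earlier work are replaced by the central limit theorem itself. The tests can be based on a new estimator of the mean difference that is semiparametrically efficient in the space of continuous functions. We prove that an ordinary permutation test can retain this efficiency if and only if the missingness is asymptotically balanced. Otherwise, running the permutation test at a random level with mean $\alpha$ gives exactness and efficiency together.

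**Keywords:** Functional data, Matched pairs, Missing data, Permutation test, Semiparametric efficiency.

## 1 Introduction and Motivation

When a functional response is recorded twice on each subject, one of the two curves is often lost. Baumeister, Amro, Smaga and Pauly (2026), abbreviated BASP, test equality of the mean functions in this design. Following Amro and Pauly (2017), they combine pointwise paired and Welch statistics. Under moment and entropy conditions, they prove that a parametric bootstrap is asymptotically valid (their Theorem 6). Their permutation test is shown to be asymptotically valid only for balanced missingness, equal covariance functions or complete data (their Theorem 3 and Corollaries 4 and 5). Baumeister, Pauly and Smaga (2026) give bootstrap tests for missingness in a single arm. Thus one must currently choose between finite-sample exactness and general validity, and neither paper establishes efficiency.

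We strengthen these results in four ways.

1. Using the statistics and the group of BASP, we obtain exact permutation tests that are asymptotically valid without balancedness or homoscedasticity (Theorem 5).
2. The central limit theorem replaces the moment and entropy conditions, also for the bootstrap (Theorem 3).
3. We attain the semiparametric efficiency bound at every distribution in the model, with missingness in one or both arms, and keep finite-sample exactness (Theorems 2 and 5).
4. Under unbalanced missingness, every permutation test of fixed conditional level loses information, whatever its statistic. Our test recovers this loss (Theorem 6).

Several ingredients are adapted from earlier work. Studentization repairs permutation tests for scalar parameters (Janssen, 1997; Amro & Pauly, 2017). Heß and Schmidt (2026) combine paired and unpaired estimators in randomized pairs with scalar outcomes. For non-pivotal statistics of finite-dimensional parameters, Chung and Romano (2016) and Fogarty (2021) permute a $p$-value, following the prepivoting idea of Beran (1988). We also permute a $p$-value, but multiply it by a measure of asymmetry. As a result, no permutation limit theorem is needed outside exchangeability.

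For a scalar mean of incomplete Euclidean data, Berrett (2024) derives the efficiency bound and attains it under smoothness conditions; see also Bickel et al. (1991) and Zhang et al. (2019). Our estimator minimizes a ridge version of Berrett's variance criterion. The new point is efficiency in the supremum norm, for curves, without smoothness of conditional distributions.

A random level with mean $\alpha$ is a conditional error function in the sense of Proschan and Hunsberger (1995). We construct it by hedging a Gaussian payoff with a martingale. This device appears in Shafer and Vovk (2001) and, for bounded scalar means, in Martinez-Taboada and Ramdas (2026).

Section 2 describes the model. Section 3 contains the estimator, the resampling procedures and the main theorem. Section 4 treats local power, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 A Model for Incomplete Functional Pairs

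Let $\mathcal T$ be a compact metric space and $C(\mathcal T)$ the space of continuous functions with the supremum norm. Let $\mathbf X=(X_1,X_2)$ have law $P$ on $C(\mathcal T)^2$. Curves are missing completely at random, and we condition on the missingness pattern. The data $\mathbf x$ then consist of three independent i.i.d. samples: $n_1\ge1$ copies of $\mathbf X$, $n_2$ copies of $X_1$ and $n_3$ copies of $X_2$.

Put $n_0=n_2+n_3$ and $n=n_1+n_0$. Averages over the three samples are written $\mathbb P_1,\mathbb P_2,\mathbb P_3$, and $\mathbb P_0$ averages over all $n_0$ single curves. Terms referring to an empty sample are omitted throughout.

Let $D=X_1-X_2$, $\delta=\operatorname{E}D$ and $d_t=D(t)-\delta(t)$. The covariance functions of $X_1,X_2,D$ are $\gamma_1,\gamma_2,\gamma_D$. We test, at level $\alpha\in(0,1)$,
$$\mathcal H_0:\delta\equiv0\qquad\text{against}\qquad\mathcal H_1:\delta\not\equiv0 .$$

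As in BASP, a random permutation $\pi$ swaps each complete pair independently with probability $1/2$ and shuffles the single curves uniformly. We write $\operatorname{E}_\pi$ and $\Pr_\pi$ for averaging over $\pi$ with $\mathbf x$ fixed. A statistic is *invariant* if no $\pi$ changes it. The law $P$ is *exchangeable* if $(X_2,X_1)\sim P$. In that case $\pi\mathbf x$ and $\mathbf x$ have the same law.

**Assumption 1.**

- (B1) $\operatorname{E}\|\mathbf X\|_\infty<\infty$, and $\mathbf X$ satisfies the central limit theorem in $C(\mathcal T)^2$ with the usual square-root normalization.
- (B2) The covariance matrix of $\mathbf X(t)$ is positive definite for every $t$.
- (B3) $n_i/n\to\lambda_i$ with $\lambda_1>0$. For $i\in\{2,3\}$, either $\lambda_i>0$ or $n_i\equiv0$.

The assumptions of BASP imply Assumption 1; for (B1), see their Theorem 7. We write $\lambda_0=\lambda_2+\lambda_3$.

Let $L^2_0$ be the space of centred square-integrable functions of $\mathbf X$, with norm $\|\cdot\|_2$. A *local sequence with score* $s\in L_0^2$ is a sequence of laws $P_n$ with $dP_n/dP=1+s^{(n)}/\sqrt n$, where each $s^{(n)}$ is bounded and $s^{(n)}\to s$ in $L^2_0$. With $\Pi_i=\operatorname{E}(\,\cdot\mid X_i)$, define
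$$J=\lambda_1\mathrm{Id}+\lambda_2\Pi_1+\lambda_3\Pi_2,\qquad \langle s,s'\rangle_J=\operatorname{E}(s\,Js').$$
Since $\lambda_1\mathrm{Id}\le J\le\mathrm{Id}$, we may put
$$s_t=J^{-1}d_t,\qquad \gamma_E(t,t')=\langle s_t,s_{t'}\rangle_J,\qquad\sigma^2(t)=\gamma_E(t,t)\ge\gamma_D(t,t)>0 .$$

## 3 Statistical Methodology

Let $|\cdot|$ be the Euclidean norm, $\|z\|_S=\sup_t|z(t)|$ and $\|z\|_I=(\int|z(t)|^2dt)^{1/2}$. The second norm is used only when $\mathcal T$ is a nondegenerate interval. Fix $\ell\in\{I,S\}$.

The statistics of BASP are $\|Z_n^W\|_\ell^2$ for the *weighted process*
$$Z_n^W(t)=\left(a_n^{1/4}\frac{\sqrt{n_1}\,\mathbb P_1D(t)}{\sqrt{\hat\gamma_D(t,t)}},\ (1-a_n)^{1/4}\frac{\mathbb P_2X_1(t)-\mathbb P_3X_2(t)}{\sqrt{\hat\gamma_1(t,t)/n_2+\hat\gamma_2(t,t)/n_3}}\right).$$
Here $a_n=2n_1/(n+n_1)\to a>0$. The sample covariance $\hat\gamma_D$ is computed from the pairs, and $\hat\gamma_1,\hat\gamma_2$ from the single curves. This process is used when $n_2,n_3$ are both positive or both zero.

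Our second process has no such restriction. Choose Borel functions $\psi_1,\psi_2,\ldots:C(\mathcal T)\to[-1,1]$ whose span is dense in $L^2$ of every Borel probability measure. One choice consists of the sines and cosines of all rational linear combinations of evaluations on a countable dense subset of $\mathcal T$. Their span is dense by uniqueness of Fourier transforms. Let
$$k=k_n\to\infty,\qquad\log k=o(\log n),\qquad\psi=(\psi_1,\ldots,\psi_k)^\top .$$

For $\beta=(\beta_1,\beta_2):\mathcal T\to\mathbb R^{2k}$, put $f_t=\beta_1(t)^\top\psi(X_1)$, $g_t=\beta_2(t)^\top\psi(X_2)$ and $e_t=D(t)-f_t-g_t$. We fix $\beta_1=0$ if $n_2=0$, and $\beta_2=0$ if $n_3=0$. With $\widehat{\operatorname{Cov}}_i$ the covariance in sample $i$, define
$$\hat Q_\beta(t,t')=\frac n{n_1}\widehat{\operatorname{Cov}}_1(e_t,e_{t'})+\frac n{n_2}\widehat{\operatorname{Cov}}_2(f_t,f_{t'})+\frac n{n_3}\widehat{\operatorname{Cov}}_3(g_t,g_{t'}).\tag{1}$$
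For each $t$, let $\hat\beta(t)$ minimize $\hat Q_\beta(t,t)+|\beta(t)|^2/k$. With the resulting $\hat e_t,\hat f_t,\hat g_t$, set
$$\hat\delta(t)=\mathbb P_1\hat e_t+\mathbb P_2\hat f_t+\mathbb P_3\hat g_t,\qquad\hat\gamma_E=\hat Q_{\hat\beta},\qquad\hat\sigma^2(t)=\hat\gamma_E(t,t).$$
The *efficient process* is $Z_n^E=\sqrt n\,\hat\delta/\hat\sigma$.

An estimator $\tilde\delta$ is *regular* if $\sqrt n(\tilde\delta-\delta(P_n))$ has the same limit law in $C(\mathcal T)$ along all local sequences.

**Theorem 2.** *Under Assumption 1, $\hat\delta$ is regular, $\|\hat\sigma-\sigma\|_\infty\xrightarrow{p}0$, and*
$$\sqrt n(\hat\delta-\delta)\xrightarrow{d}G\sim\operatorname{GP}(0,\gamma_E)\quad\text{in }C(\mathcal T).$$
*The limit law of every regular estimator is that of $G$ plus an independent random element.*

### 3.1 Resampling Procedures

From now on, $Z_n$ is either $Z_n^W$ or $Z_n^E$. In the second case let $Z=G/\sigma$. In the first case let $Z=(a^{1/4}Z_1,(1-a)^{1/4}Z_2)$, where $Z_1,Z_2$ are independent centred Gaussian processes with unit variance and the correlation functions of $\gamma_D$ and $\gamma_1/\lambda_2+\gamma_2/\lambda_3$. Let $c$ be the $(1-\alpha)$-quantile of $\|Z\|_\ell$.

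#### 3.1.1 Parametric bootstrap procedure

Given the data, let $Z_n^{\mathcal P}$ be the Gaussian process obtained from $Z$ by substituting the estimated covariance functions and the sample proportions. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\|Z_n^{\mathcal P}\|_\ell$, and put
$$p_n(\mathbf x)=\Pr\big(\|Z_n^{\mathcal P}\|_\ell\ge\|Z_n\|_\ell\mid\mathbf x\big).$$
The sample covariance of one observation is taken to be zero. If a standardizing denominator vanishes somewhere, we set $Z_n=Z_n^{\mathcal P}=0$.

**Theorem 3.** *Let Assumption 1 hold. Under both hypotheses, the conditional law of $Z_n^{\mathcal P}$ converges weakly in probability to the law of $Z$. For $Z_n^W$, this also holds for the bootstrap of BASP, which re-estimates the variances in each resample.*

*Under $\mathcal H_0$, we have $Z_n\xrightarrow{d}Z$, the $p$-value $p_n$ is asymptotically uniform, and*
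$$\mathbb 1\{p_n<\alpha\}-\mathbb 1\{\|Z_n\|_\ell>c\}\xrightarrow{p}0.$$
*Under $\mathcal H_1$, we have $p_n\xrightarrow{p}0$.*

#### 3.1.2 Permutation procedure

Permuting $\|Z_n^W\|_\ell$ directly can fail badly under any imbalance.

**Example 4.** Let $\lambda_2>\lambda_3>0$, $\mathcal T=\{1,\ldots,q\}$ and $X_i(t)=N_t+\sqrt{v_i}\,N_i'$. All $N_t,N_i'$ are independent standard normal, and $v_1>v_2>0$. The paired limit process is constant in $t$. By Theorems 2 and 3 of BASP, the null limit of the Welch process has covariance $(\mathbb 1\{t=t'\}+v)/(1+v)$, and its permutation limit has the same form with $v^*$ in place of $v$, where
$$v=(\lambda_3v_1+\lambda_2v_2)/\lambda_0<v^*=(\lambda_2v_1+\lambda_3v_2)/\lambda_0 .$$
After division by $2\log q$, the two limits of the supremum statistic converge in probability to $\sqrt{1-a}/(1+v)$ and $\sqrt{1-a}/(1+v^*)$ as $q\to\infty$. Hence the asymptotic type I error tends to one.

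We therefore permute a different statistic, namely
$$T_n=(\alpha-p_n)R_n,\qquad R_n=\frac1n+\sum_{l,l'\le k}2^{-l-l'}\Big|\mathbb P_1\big\{\psi_l(X_1)\psi_{l'}(X_2)-\psi_l(X_2)\psi_{l'}(X_1)\big\}\Big|.$$
The sign of $T_n$ is the bootstrap decision, and $R_n$ measures the departure from exchangeability. For an invariant statistic $A_n\in[0,1]$, the permutation test at level $A_n$ is
$$\varphi_n(\mathbf x)=\left[\frac{A_n(\mathbf x)-\Pr_\pi\{T_n(\pi\mathbf x)>T_n(\mathbf x)\}}{\Pr_\pi\{T_n(\pi\mathbf x)=T_n(\mathbf x)\}}\right]_0^1 ,\tag{2}$$
where $[\cdot]_0^1$ denotes truncation to $[0,1]$. It satisfies $\operatorname{E}_\pi\varphi_n(\pi\mathbf x)=A_n(\mathbf x)$. The choice $A_n\equiv\alpha$ gives the usual permutation test, randomized at ties.

For exchangeable $P$ and $\lambda_2\ne\lambda_3$, the efficient process contains a non-negligible term that is linear in
$$b=\mathbb P_1\bar\psi-\mathbb P_0\psi,\qquad\bar\psi=\{\psi(X_1)+\psi(X_2)\}/2 .$$
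No permutation changes $b$, so we let it enter through the level. Put $\varepsilon_n=\min(\alpha,1-\alpha)/(2k)$ and proceed in three steps.

*Pilot.* Let $\mathbf x^\circ$ consist of the first $\lceil n_i/k\rceil$ observations of sample $i$, for $i=1,2,3$. A superscript $\circ$ marks quantities computed from $\mathbf x^\circ$ with the same $k$, so that $Z^\circ$ is the efficient process of the pilot. Put $\hat H=(\hat\beta_1^\circ+\hat\beta_2^\circ)/\hat\sigma^\circ$, or $\hat H=0$ if $\hat\sigma^\circ$ has a zero. With $\pi$ permuting the pilot only, define
$$\hat F(v)=\Pr\nolimits_\pi\Big\{\big\|Z^\circ(\pi\mathbf x^\circ)+\hat H^\top(\sqrt{n^\circ}\,b^\circ-v)\big\|_\ell>\hat c^\circ\Big\},\qquad v\in\mathbb R^k .$$
This estimates the rejection probability of the efficient test given $\sqrt n\,b=v$.

*Blocks.* Let $m=\lfloor n^{3/4}\rfloor$. From the remaining data, form $m$ disjoint blocks in a fixed way. Each has $r_1=\lfloor(n_1-n_1^\circ)/m\rfloor$ pairs and $r_0=\lfloor(n_0-n_0^\circ)/m\rfloor$ single curves. Let $b^{(j)}$ be the value of $b$ in block $j$, and put
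$$\xi_j=\frac{\sqrt n}{m}b^{(j)},\qquad B_j=\sum_{i\le j}\xi_i,\qquad\hat\Omega=\frac nm\left\{\frac{\widehat{\operatorname{Cov}}{}_1^\circ(\bar\psi)}{r_1}+\frac{\widehat{\operatorname{Cov}}{}_0^\circ(\psi)}{r_0}\right\}.$$

*Martingale.* For $\tau\in[0,1]$, let $u(\tau,\cdot)$ be the convolution of $\hat F$ with $\mathcal N(0,(1-\tau)\hat\Omega+k^{-4}\mathrm{Id})$. With the convention $1/0=\infty$, put
$$u_j=u(j/m,B_j),\qquad\nabla_j=\nabla_vu(j/m,B_j),\qquad w=\Big(1-\frac1k\Big)\min\Big\{\frac\alpha{u_0},\frac{1-\alpha}{1-u_0}\Big\}\le1 .$$
Start from $M_0=\alpha$. If both numbers $M_j\pm2w|\nabla_j|\sqrt{kn}/m$ lie in $[\varepsilon_n,1-\varepsilon_n]$, let $M_{j+1}=M_j+w\nabla_j^\top\xi_{j+1}$. Otherwise let $M_{j+1}=M_j$. The random level is
$$A_n(\mathbf x)=\operatorname{E}_\pi M_m(\pi\mathbf x),\tag{3}$$
with $A_n\equiv\alpha$ if $r_0r_1=0$.

We can now state the main result.

**Theorem 5.** *Let $\varphi_n$ be the test (2) in one of the following cases:*

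- *(a) $Z_n=Z_n^W$ and $A_n\equiv\alpha$;*
- *(b) $Z_n=Z_n^E$, $A_n\equiv\alpha$ and $\lambda_2=\lambda_3$;*
- *(c) $Z_n=Z_n^E$ and $A_n$ is given by (3).*

*Then the following hold.*

1. *For every exchangeable $P$ and all sample sizes, $\operatorname{E}\varphi_n=\alpha$. No moment condition is needed.*
2. *Under Assumption 1, $\varphi_n-\mathbb 1\{p_n<\alpha\}\xrightarrow{p}0$ under $\mathcal H_0$, under $\mathcal H_1$ and along every local sequence. In particular, $\operatorname{E}\varphi_n\to\alpha$ under $\mathcal H_0$ and $\operatorname{E}\varphi_n\to1$ under $\mathcal H_1$.*

Case (a) removes the conditions of Corollary 4 of BASP and has the same local power as their bootstrap tests. Case (c) is also efficient, and it covers missingness in a single arm.

## 4 Local Power Analysis

Let $P$ satisfy $\mathcal H_0$. Along a local sequence with score $s$, the function $\sqrt n\,\delta(P_n)$ converges uniformly to the *shift*
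$$\Delta_s(t)=\operatorname{E}(s\,d_t)=\langle s,s_t\rangle_J .$$
Let $\bar s$ be the $\langle\cdot,\cdot\rangle_J$-orthogonal projection of $s$ onto the closed span $\mathcal S$ of $\{s_t:t\in\mathcal T\}$. It is the score of smallest $J$-norm with the same shift as $s$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

A *fixed-level permutation test* is any test $\varphi$ with $\operatorname{E}_\pi\varphi(\pi\mathbf x)\le\alpha$ for all $\mathbf x$. Its statistic is arbitrary and may be chosen with knowledge of $P$ and of the alternative. Upper bounds on limiting power below refer to the limit superior.

**Theorem 6.** *Let Assumption 1 and $\mathcal H_0$ hold, and let $\Delta_s\not\equiv0$ and $\theta>0$.*

1. *In cases (b) and (c) of Theorem 5, the power against the score $\theta s$ converges to $\mathrm{pow}(\theta)=\Pr(\|Z+\theta\Delta_s/\sigma\|_\ell>c)$, and*
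$$\lim_{\theta\to\infty}\Phi^{-1}(\mathrm{pow}(\theta))/\theta=\|\bar s\|_J .$$
*This slope is optimal: every test of asymptotic level $\alpha$ at $P$ has limiting power at most $\Phi(\theta\|\bar s\|_J-z_\alpha)$ against $\theta\bar s$.*

2. *Suppose that $P$ is exchangeable and $\lambda_2\ne\lambda_3$. There is a $\rho<1$, not depending on $\theta$, such that every sequence of fixed-level permutation tests has limiting power at most*
$$\Phi(\rho\,\theta\|\bar s\|_J-z_\alpha)$$
*against $\theta\bar s$. If $\lambda_2\lambda_3>0$, all four tests of BASP obey this bound against $\theta s$ as well.*

In the setting of part 2, our test is therefore strictly more powerful than each test of BASP in every direction with nonzero shift, once $\theta$ is large enough. Theorems 5 and 6 also give a characterization.

**Corollary 7.** *Let $P$ be exchangeable and let Assumption 1 hold. Some sequence of fixed-level permutation tests differs from the efficient test $\mathbb 1\{\|Z_n^E\|_\ell>c\}$ by $o_P(1)$ if and only if $\lambda_2=\lambda_3$.*

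The loss can be large. If $X_1,X_2$ are i.i.d., formula (14) below gives, in every direction,
$$\rho^2=\Big(\frac{\lambda_1}2+\frac{\lambda_2\lambda_3}{\lambda_0}\Big)\Big(\frac1{\lambda_1+\lambda_2}+\frac1{\lambda_1+\lambda_3}\Big).$$
With missingness in a single arm this equals $(1+\lambda_1)/2$, so almost half of the information can be lost.

## 5 Discussion

For incomplete functional pairs, a single test can be exact under exchangeability, asymptotically valid under equality of means, and efficient. Balanced missingness is unnecessary for validity, but it is precisely the condition under which a fixed conditional level costs no efficiency.

The asymptotic statements concern fixed distributions and their local sequences. They are not uniform over the model. Efficiency is meant in the sense of Theorems 2 and 6, and we do not claim higher power against every alternative. We have not studied the choice of $\psi$ and $k$ in small samples, nor Monte Carlo approximations of the nested resampling.

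## A Proofs and Mathematical Theory

### A.1 Tools from Empirical Process Theory

Constants $C$ do not depend on $n$ or $t$. We write $\omega_\epsilon(y)$ for the modulus of continuity of $y$, and $\gamma\preceq\gamma'$ if $\gamma'-\gamma$ is positive semidefinite. VW stands for van der Vaart and Wellner (1996).

Under (B1), the evaluations of $X_1$, $X_2$ and $D$ form Donsker classes with bounded means and continuous covariance functions. In particular, $t\mapsto d_t$ is continuous in $L^2_0$. We use the following facts.

- (T1) $\operatorname{E}\|\mathbb P_1D-\delta\|_\infty\le Cn^{-1/2}$ (VW, Lemma 2.3.11).
- (T2) The squares of such a class are Glivenko–Cantelli in probability (VW, Lemma 2.10.14). Hence $\hat\gamma_1,\hat\gamma_2,\hat\gamma_D$ are uniformly consistent on the diagonal.
- (T3) For each of these three estimators, $\operatorname{GP}(0,\hat\gamma)$ converges weakly in probability to $\operatorname{GP}(0,\gamma)$. This is the conditional multiplier theorem with Gaussian multipliers (VW, Theorem 2.9.6).
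- (T4) If centred Gaussian elements $U,U'$ of $C(\mathcal T)$ have covariances $\gamma\preceq\gamma'$, then $\omega_\epsilon(U)$ is stochastically smaller than $\omega_\epsilon(U')$ (Anderson, 1955).
- (T5) Let $U_n$ be unconditionally tight. If $U_n(t)\xrightarrow p0$ for each $t$, then $\|U_n\|_\infty\xrightarrow p0$. If the conditional finite-dimensional laws converge in probability to those of a continuous process $U$, then the conditional law converges weakly in probability to that of $U$. Both claims follow by interpolating on a finite $\epsilon$-net with a partition of unity, at an error of at most $\omega_\epsilon(U_n)$.
- (T6) The distribution function of $\|Z\|_\ell$ is continuous, and strictly increasing on $[0,\infty)$. Indeed, it vanishes at zero. On $(0,\infty)$ it is log-concave with values in $(0,1)$, because $Z$ is a nonzero centred Gaussian element of a separable Banach space.

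The next proposition controls a growing number of features without an entropy bound.

**Proposition 8.** *Let $Y_1,\ldots,Y_r$ be i.i.d. curves, where $r=r_n$ and $\log k=o(\log r)$. Let $\beta_n:\mathcal T\to\mathbb R^k$ be deterministic and continuous. Suppose that $\sup_t|\beta_n(t)|\le C\sqrt k$ and that the covariance function of $\beta_n^\top\psi(Y_1)$ is $\preceq C\gamma_D$. Then $\beta_n^\top S$ is tight in $C(\mathcal T)$, where $S=r^{-1/2}\sum_j\{\psi(Y_j)-\operatorname{E}\psi(Y_j)\}$.*

*Proof.* Let $S'$ be centred Gaussian with the covariance of $S$. The function $h(v)=\omega_\epsilon(\beta_n^\top v)$ is $C\sqrt k$-Lipschitz. Its convolution with $\mathcal N(0,r^{-1/3}\mathrm{Id})$ differs from $h$ by at most $Ckr^{-1/6}$ and has third directional derivatives bounded by $C\sqrt k\,r^{1/3}$.

The norms of the summands of $S$, and of their Gaussian counterparts, have third moments at most $C(k/r)^{3/2}$. Replacing the summands one at a time gives
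$$|\operatorname{E}h(S)-\operatorname{E}h(S')|\le Ck^2r^{-1/6}\to0 .$$
By (T4), $\operatorname{E}h(S')\le C\operatorname{E}\omega_\epsilon(G_D)$ with $G_D\sim\operatorname{GP}(0,\gamma_D)$. This bound tends to zero with $\epsilon$. The pointwise variances are bounded, so tightness follows. ∎

### A.2 Proof of Theorem 2

*Step 1: population coefficients.* Let $Q_\beta$ be (1) with true covariances and the same weights $n/n_i$. Let $\beta_n=(\beta_{n1},\beta_{n2})$ be its ridge minimizer. Write
$$Q_\beta(t,t)=\frac n{n_1}\gamma_D(t,t)-2\beta(t)^\top\chi(t)+\beta(t)^\top\Sigma\beta(t).$$
Here $\Sigma$ is positive semidefinite with bounded entries. The entries of $\chi(t)$ are $(n/n_1)\operatorname{Cov}(\psi_l(X_i),D(t))$, which are bounded and continuous in $t$. Then $\beta_n=(\Sigma+\mathrm{Id}/k)^{-1}\chi$, and likewise $\hat\beta=(\hat\Sigma+\mathrm{Id}/k)^{-1}\hat\chi$.

Let $L$ be a finite linear combination of evaluations. By linearity, $L(\beta_n)$ solves the ridge problem with $L(D)$ in place of $D(t)$, and the same is true empirically for $L(\hat\beta)$. Comparing with the zero vector yields
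$$Q_{\beta_n}\preceq\frac n{n_1}\gamma_D,\qquad\hat\gamma_E\preceq\frac n{n_1}\hat\gamma_D,\qquad\sup_t|\beta_n(t)|\le C\sqrt k .\tag{4}$$
All three terms of $Q_{\beta_n}$ are positive semidefinite. Therefore Proposition 8 applies to $\beta_{ni}$ and copies of $X_i$.

Since $|\psi_l|\le1$, symmetrization, the contraction principle and (T1) give
$$\operatorname{E}\sup_t|(\mathbb P_1-P)\{\psi_l(X_i)d_t\}|\le4\operatorname{E}\|\mathbb P_1D-\delta\|_\infty\le Cn^{-1/2}.$$
The centring term $\mathbb P_1\psi_l(X_i)\,\mathbb P_1d_t$ obeys the same bound. Thus $\sup_t|\hat\chi-\chi|=O_P(k/\sqrt n)$. Also $\|\hat\Sigma-\Sigma\|=O_P(k/\sqrt n)$ in Frobenius norm. From
$$\hat\beta-\beta_n=(\hat\Sigma+\mathrm{Id}/k)^{-1}\{\hat\chi-\chi-(\hat\Sigma-\Sigma)\beta_n\}$$
we obtain
$$\sup_t|\hat\beta(t)-\beta_n(t)|=O_P(k^{5/2}/\sqrt n).\tag{5}$$

*Step 2: their limit.* Fix $t$. For $f,g\in L^2_0$ that are functions of $X_1$ and of $X_2$, respectively, put
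$$Q(f,g)=\|d_t-f-g\|_2^2/\lambda_1+\|f\|_2^2/\lambda_2+\|g\|_2^2/\lambda_3 .$$
Let $f_t^*=\lambda_2\Pi_1s_t$ and $g_t^*=\lambda_3\Pi_2s_t$. Then $d_t-f_t^*-g_t^*=\lambda_1s_t$, so the first variation of $Q$ vanishes at $(f_t^*,g_t^*)$. Consequently,
$$Q(f,g)\ge Q(f_t^*,g_t^*)+\|f-f_t^*\|_2^2/\lambda_2+\|g-g_t^*\|_2^2/\lambda_3 .$$

Let $f_{nt},g_{nt}$ be the centred functions with coefficients $\beta_n(t)$. Any fixed pair $(f,g)$ of centred finite combinations of features is eventually admissible, and its penalty tends to zero. Hence $\limsup_nQ(f_{nt},g_{nt})\le Q(f,g)$. Such pairs are dense, so
$$f_{nt}\to f_t^*,\qquad g_{nt}\to g_t^*\qquad\text{in }L^2_0.\tag{6}$$

*Step 3: weak convergence.* In $\hat\delta$, the coefficients multiply a vector of differences of feature means. This vector has mean zero and norm $O_P(\sqrt{k/n})$. By (5), replacing $\hat\beta$ by $\beta_n$ changes $\sqrt n\,\hat\delta$ by $O_P(k^3/\sqrt n)=o_P(1)$, uniformly in $t$. After the replacement, $\sqrt n(\hat\delta-\delta)$ is a sum of at most five processes, each tight by (B1) or Proposition 8. By (6), for every $t$,
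$$\sqrt n(\hat\delta-\delta)(t)=\Lambda_n(s_t)+o_P(1),\qquad\Lambda_n(s)=\frac{n_1\mathbb P_1s+n_2\mathbb P_2\Pi_1s+n_3\mathbb P_3\Pi_2s}{\sqrt n}.\tag{7}$$
The variables $\Lambda_n(s)$ are jointly asymptotically normal with covariance $\langle\cdot,\cdot\rangle_J$. This proves convergence to $G$.

*Step 4: covariances.* By the bounds in Step 1,
$$\hat\gamma_E-Q_{\beta_n}=(n/n_1)(\hat\gamma_D-\gamma_D)+o_P(1)$$
uniformly on $\mathcal T^2$. By (6), $Q_{\beta_n}\to\gamma_E$ pointwise. By (4), the functions $t\mapsto Q_{\beta_n}(t,t)^{1/2}$ are equicontinuous, so they converge uniformly. With (T2), we conclude that $\hat\gamma_E\xrightarrow p\gamma_E$ pointwise, and uniformly on the diagonal.

*Step 5: efficiency.* Along a local sequence, the marginal densities are $1+\Pi_is^{(n)}/\sqrt n$. All three sampling laws are thus differentiable in quadratic mean. By VW, Lemma 3.10.11, the likelihood ratio $\mathcal L_n$ satisfies
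$$\log\mathcal L_n=\Lambda_n(s)-\tfrac12\|s\|_J^2+o_P(1).\tag{8}$$
In particular, local sequences are contiguous. By the Cauchy–Schwarz inequality, $\sqrt n(\delta(P_n)-\delta)\to\Delta_s$ uniformly, where $\Delta_s(t)=\langle s,s_t\rangle_J$.

Equations (7) and (8) and Le Cam's third lemma give $\sqrt n(\hat\delta-\delta)\xrightarrow dG+\Delta_s$ under $P_n$. So $\hat\delta$ is regular. The derivative $s\mapsto\Delta_s$ is bounded and linear, and its evaluation at $t$ is represented by $s_t$. The convolution theorem (VW, Theorem 3.11.2) therefore applies, with Gaussian factor $\operatorname{GP}(0,\gamma_E)$. ∎

### A.3 Proof of Theorem 3

For $Z_n^W$, the null limit follows from (B1), (B2) and (T2), and the bootstrap limit from (T2) and (T3).

For $Z_n^E$, the null limit follows from Theorem 2. A process with conditional law $\operatorname{GP}(0,\hat\gamma_E)$ is tight by (4), (T3) and (T4). Its conditional finite-dimensional laws converge by Step 4 above. Now apply (T5) and divide by $\hat\sigma$.

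The bootstrap of BASP has the same numerators as $Z_n^{\mathcal P}$. Each of its variance functions is conditionally distributed as the mean of $n_i-1$ independent copies of $Y^2$, where $Y\sim\operatorname{GP}(0,\hat\gamma)$. Pass to subsequences along which (T3) holds almost surely, and condition on the data. The laws of $Y$ are then tight. By the equivalence of Gaussian medians and moments, $\operatorname{E}\|Y\|_\infty^2$ is bounded and $\operatorname{E}\omega_\epsilon(Y)^2\to0$ as $\epsilon\to0$, uniformly in $n$. Since $\omega_\epsilon(Y^2)\le2\|Y\|_\infty\omega_\epsilon(Y)$, the resampled variance functions are tight. They are pointwise consistent by Chebyshev's inequality, and hence uniformly consistent by (T5).

By (T6) and Pólya's theorem, the bootstrap distribution function of the norm converges uniformly in probability, and $\hat c\xrightarrow pc$. This gives the claims under $\mathcal H_0$. Under $\mathcal H_1$, the function $\delta$ is continuous and nonzero, so $\|Z_n\|_\ell\xrightarrow p\infty$ and $p_n\xrightarrow p0$. ∎

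### A.4 Proof of Theorem 5

**Exactness.** Since $|\xi_j|\le2\sqrt{kn}/m$, the recursion keeps $M_j$ in $[\varepsilon_n,1-\varepsilon_n]$ for every data set. The same is then true of $A_n$.

If $P$ is exchangeable, all curves have the same marginal law. The $\xi_j$ are then i.i.d., centred and independent of the pilot. So $(M_j)$ is a martingale, and
$$\operatorname{E}\varphi_n=\operatorname{E}A_n=\operatorname{E}M_m=\alpha .$$
For $A_n\equiv\alpha$, the first equality suffices. This proves part 1. By contiguity, it is enough to prove part 2 for fixed $P$.

**Non-exchangeable laws.** This case includes $\mathcal H_1$. Consider the bilinear form
$$(h,h')\mapsto\operatorname{E}\{h(X_1)h'(X_2)-h(X_2)h'(X_1)\}.$$
It is continuous on $L^2$ of the average of the two marginal laws, and nonzero on some pair of indicators. By density it is nonzero on some pair $(\psi_l,\psi_{l'})$. Thus $R_n$ is bounded away from zero in probability. By Theorem 3, so is $|\alpha-p_n|$. Therefore
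$$\lim_{\epsilon\downarrow0}\limsup_n\Pr(|T_n|<\epsilon)=0 .$$

Under $\pi$, each average in $R_n$ is a mean of independent random signs times numbers bounded by $2$. Hence, for every $\mathbf x$,
$$\Pr\nolimits_\pi\{|T_n(\pi\mathbf x)|\ge\epsilon\}\le\operatorname{E}_\pi R_n(\pi\mathbf x)/\epsilon\le3/(\epsilon\sqrt{n_1}).$$
For fixed $\epsilon$ and large $n$, this is less than $\varepsilon_n$. Since $A_n\in[\varepsilon_n,1-\varepsilon_n]$, definition (2) then gives $\varphi_n=1$ when $T_n\ge\epsilon$, and $\varphi_n=0$ when $T_n\le-\epsilon$. This proves part 2 for non-exchangeable $P$.

**Exchangeable laws.** Let $P$ be exchangeable for the rest of this subsection, and put $q_n(\mathbf x)=\Pr_\pi\{p_n(\pi\mathbf x)<\alpha\}$. On each orbit, both $\varphi_n$ and $\mathbb 1\{p_n<\alpha\}=\mathbb 1\{T_n>0\}$ are threshold tests in $T_n$. One of them therefore dominates the other on that orbit, and
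$$\operatorname{E}\big|\varphi_n-\mathbb 1\{p_n<\alpha\}\big|=\operatorname{E}|A_n-q_n|.\tag{9}$$
It remains to show that $A_n-q_n\xrightarrow p0$.

For $s\in L^2_0$, let $s_+$ and $s_-$ be its symmetric and antisymmetric parts, and write $\Pi_is=h_i(X_i)$. Then $\Lambda_n=\Lambda_n^++\Lambda_n^-$, where
$$\begin{aligned}\Lambda_n^+(s)&=n^{-1/2}\{n_1\mathbb P_1s_++\mathbb P_0(n_2h_1+n_3h_2)\},\\ \Lambda_n^-(s)&=n^{-1/2}\{n_1\mathbb P_1s_-+(n_2n_3/n_0)(\mathbb P_2-\mathbb P_3)(h_1-h_2)\}.\end{aligned}\tag{10}$$
The first statistic is the average of $\Lambda_n(s)$ over $\pi$, so it is invariant.

Call a statistic *odd* if it equals $\sqrt n\,\mathbb P_1h+\sqrt n(\mathbb P_2-\mathbb P_3)h'+o_P(1)$, with $h,h'$ square integrable and $h$ antisymmetric. The second term is absent if $n_2n_3=0$. In particular, $\Lambda_n^-(s)$ is odd.

Given $\mathbf x$, permutation turns the first term into a sum with independent signs. It turns the second into an independent centred sum sampled without replacement. The central limit theorems of Lindeberg and of Hájek (1960) apply, since their Lindeberg conditions hold by the strong law of large numbers. The remainder stays $o_P(1)$ because $\pi\mathbf x\sim\mathbf x$. Thus the permutation law of a vector of odd statistics converges in probability to its unconditional normal limit.

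If $Z_n=Z_n^E$ and $n_0>0$, define the invariant process
$$V_n=-\sqrt n\,(\beta_{n1}+\beta_{n2})^\top b/\sigma .$$
In all other cases put $V_n=0$.

**Proposition 9.** *The process $V_n$ converges in distribution to some $V$. The conditional law $\mu_n$ of $Z_n(\pi\mathbf x)-V_n$ converges weakly in probability to a nonrandom law $\mu$, and $Z$ is distributed as $U+V$ with $U\sim\mu$ independent of $V$. The limits depend on the sample sizes only through the $\lambda_i$. In cases (a) and (b), $V=0$.*

*Proof.* The two marginal laws agree, so $V_n$ is tight by (4) and Proposition 8. Consider $Z_n^E$, and regard $f_t^*+g_t^*$ as a function of one curve. As $d_t$ is antisymmetric,
$$\lambda_1(s_t)_+=-\{(f_t^*+g_t^*)(X_1)+(f_t^*+g_t^*)(X_2)\}/2 .$$
With (6) and (10), this gives
$$\sigma(t)V_n(t)=\Lambda_n^+(s_t)+o_P(1).\tag{11}$$
Hence $V_n$ converges in distribution, and $Z_n(t)-V_n(t)$ is odd by (7). Both coordinates of $Z_n^W(t)$ are odd as well.

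The process $(Z_n-V_n)(\pi\mathbf x)$ is tight because $\pi\mathbf x\sim\mathbf x$. So (T5) gives $\mu_n\to\mu$. The pair $(Z_n-V_n,V_n)$ is distributed as $((Z_n-V_n)(\pi\mathbf x),V_n(\mathbf x))$, whose components are asymptotically independent because $\mu$ is nonrandom. This yields the representation of $Z$.

If $\lambda_2=\lambda_3$, then $J$ commutes with swapping the components, and $s_t$ is antisymmetric. Then $h_2=-h_1$ in (10), so $V=0$ by (11). ∎

Define $F(y)=\mu\{z:\|z+y\|_\ell>c\}$. By (T6) and Fubini's theorem, $\mu\{z:\|z+V\|_\ell=c\}=0$ almost surely. The map $(\nu,y,c')\mapsto\nu\{z:\|z+y\|_\ell>c'\}$ is therefore almost surely continuous at $(\mu,V,c)$. By the continuous mapping theorem, $\operatorname{E}F(V_n)\to\operatorname{E}F(V)=\alpha$, and
$$\nu_n\{z:\|z+\tilde V_n\|_\ell>c_n\}=F(V_n)+o_P(1)\tag{12}$$
whenever $\nu_n\to\mu$, $\|\tilde V_n-V_n\|_\infty\to0$ and $c_n\to c$ in probability.

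Theorem 3, applied to $\pi\mathbf x$, and (12) give
$$q_n=\mu_n\{z:\|z+V_n\|_\ell>c\}+o_P(1)=F(V_n)+o_P(1).$$
If $V=0$, then $q_n\xrightarrow p\alpha$. By (9), this settles cases (a) and (b), and case (c) with $n_0=0$. The next proposition handles the remaining case.

**Proposition 10.** *In case (c) with $n_0>0$, we have $M_m=F(V_n)+o_P(1)$.*

*Proof. Step 1: the martingale follows $u_j$.* Write $\operatorname{Cov}(\xi_j)=\Omega/m$. Since $mr_i/n\to\lambda_i>0$ for $i=0,1$, the entries of $\Omega$ and $\hat\Omega$ are bounded. Moreover,
$$\operatorname{E}\|\hat\Omega-\Omega\|\le Ck/\sqrt{n^\circ}=n^{-1/2+o(1)},\qquad|\xi_j|\le n^{-1/4+o(1)},\qquad\sum_j\operatorname{E}|\xi_j|^2\le Ck .$$
As $0\le\hat F\le1$, the spatial derivatives of $u$ of order $r$ are bounded by $C_rk^{2r}$. Also $\partial_\tau u=-\frac12\operatorname{tr}(\hat\Omega\nabla^2u)$. So all derivatives of $u$ up to order three have a deterministic bound $n^{o(1)}$.

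Taylor's formula at $(j/m,B_j)$, with $\xi=\xi_{j+1}$, gives
$$u_{j+1}-u_j-\nabla_j^\top\xi=\tfrac12\operatorname{tr}\{\nabla^2u\,(\xi\xi^\top-\Omega/m)\}+\tfrac1{2m}\operatorname{tr}\{\nabla^2u\,(\Omega-\hat\Omega)\}+\mathrm{rem}_j,$$
where $|\mathrm{rem}_j|\le n^{o(1)}(|\xi|^3+|\xi|/m+m^{-2})$. The first terms on the right are martingale differences with total variance at most $n^{o(1)}\sum_j\operatorname{E}|\xi_j|^4\le n^{-1/2+o(1)}$. The expected absolute values of the second terms sum to at most $n^{-1/2+o(1)}$, and those of the remainders to at most $n^{-1/4+o(1)}$. Doob's inequality yields
$$\operatorname{E}\max_{j\le m}\Big|u_j-u_0-\sum_{i<j}\nabla_i^\top\xi_{i+1}\Big|\le n^{-1/4+o(1)}.\tag{13}$$

By the choice of $w$, we always have $\alpha+w(u_j-u_0)\in[2\varepsilon_n,1-2\varepsilon_n]$. The error in (13) and the step bounds $2w|\nabla_j|\sqrt{kn}/m$ are $o_P(\varepsilon_n)$, uniformly in $j$. Induction on $j$ shows that, with probability tending to one, no step of the recursion is skipped. Hence
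$$M_m=\alpha+w(u_m-u_0)+o_P(1).$$

*Step 2: the terminal value.* The pilot satisfies Assumption 1 with the same $\lambda_i$, and $\log k=o(\log n^\circ)$. The results proved so far therefore apply to it. In particular, $\hat c^\circ\xrightarrow pc$. By (5) and the consistency of $\hat\sigma^\circ$, we have $\sqrt{n^\circ}\hat H^\top b^\circ=-V_n^\circ+o_P(1)$ uniformly. By Proposition 9, the conditional law $\nu_n$ of $Z^\circ(\pi\mathbf x^\circ)+\sqrt{n^\circ}\hat H^\top b^\circ$ converges to $\mu$ in probability.

Let $V_n'=-(\beta_{n1}^\circ+\beta_{n2}^\circ)^\top B_m/\sigma$, where $\beta_n^\circ$ is the population coefficient for the pilot sample sizes. This process is independent of the pilot. The vector $B_m/\sqrt n$ is the value of $b$ on the union of the blocks, so $V_n'$ is tight by Proposition 8. That union omits only $o(n)$ observations, so (6) shows that $V_n'$ also satisfies (11). By (T5), $\|V_n'-V_n\|_\infty\xrightarrow p0$.

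Let $N\sim\mathcal N(0,\mathrm{Id})$ be independent of the data. We have $|B_m|=O_P(\sqrt k)$ and $\sup_t|\hat H(t)|=O_P(\sqrt k)$. Together with (5), this shows that
$$\tilde V_n:=-\hat H^\top(B_m+k^{-2}N)=V_n'+o_P(1)$$
uniformly. By definition, $u_m$ is the average over $N$ of $\nu_n\{z:\|z+\tilde V_n\|_\ell>\hat c^\circ\}$. Equation (12) and bounded convergence give
$$u_m=F(V_n)+o_P(1)=F(V_n')+o_P(1).$$

*Step 3: the initial value.* The sum in (13) has conditional mean zero given the pilot. Therefore
$$u_0=\operatorname{E}(u_m\mid\mathbf x^\circ)+o_P(1)=\operatorname{E}F(V_n')+o_P(1)=\alpha+o_P(1).$$
Thus $w\xrightarrow p1$ and $M_m=u_m+o_P(1)$, which proves the proposition. ∎

Finally, $q_n$ is invariant and $\pi\mathbf x\sim\mathbf x$, so $\operatorname{E}|A_n-q_n|\le\operatorname{E}|M_m-q_n|\to0$. By (9), Theorem 5 follows. ∎

### A.5 Proof of Theorem 6

*Part 1.* The limiting power follows from Theorems 3 and 5, contiguity, and Step 5 of Section A.2. The upper bound for arbitrary tests is the Neyman–Pearson bound under (8). Since $\Delta_{\bar s}=\Delta_s$, it applies to $\mathrm{pow}(\theta)$.

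For the lower bound, let $L(y)=\int y\,d\nu$. The signed measure $\nu$ has finite support if $\ell=S$, and a bounded Lebesgue density if $\ell=I$. Then $|L(y)|\le C_L\|y/\sigma\|_\ell$. The elements $s_L=\int s_t\,d\nu(t)$ are dense in $\mathcal S$, because $t\mapsto s_t$ is continuous. Since $L(G+\theta\Delta_s)\sim\mathcal N(\theta\langle s,s_L\rangle_J,\|s_L\|_J^2)$, we obtain, for $s_L\neq0$,
$$\mathrm{pow}(\theta)\ge\Phi\left(\frac{\theta\langle s,s_L\rangle_J-C_Lc}{\|s_L\|_J}\right).$$
Apply $\Phi^{-1}$, divide by $\theta$ and let $\theta\to\infty$. The supremum over $L$ of the resulting lower bounds is $\|\bar s\|_J$.

*Part 2.* Apply (10) to $\bar s\ne0$. Averaging over $\pi$ is an orthogonal projection, so $\Lambda_n^+(\bar s)$ and $\Lambda_n^-(\bar s)$ are uncorrelated. They are jointly asymptotically normal, with variances
$$v_+=\lambda_1\|\bar s_+\|_2^2+\frac{\|\lambda_2h_1+\lambda_3h_2\|_2^2}{\lambda_0},\qquad v_-=\lambda_1\|\bar s_-\|_2^2+\frac{\lambda_2\lambda_3}{\lambda_0}\|h_1-h_2\|_2^2 .$$
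Thus $v_++v_-=\|\bar s\|_J^2$. Define
$$\rho^2=v_-/\|\bar s\|_J^2 .\tag{14}$$

We have $v_->0$, because a symmetric score has zero shift. Suppose that $v_+=0$. Then $\bar s$ is antisymmetric, so $h_2=-h_1$ and $(\lambda_2-\lambda_3)h_1=0$. Hence $h_1=h_2=0$, and
$$\Delta_s(t)=\operatorname{E}\{h_1(X_1)X_1(t)\}-\operatorname{E}\{h_2(X_2)X_2(t)\}=0$$
for all $t$, a contradiction. So $0<\rho<1$.

Write $\Lambda^\pm=\Lambda_n^\pm(\theta\bar s)$, $y=\theta\sqrt{v_-}\,z_\alpha$ and $\phi_n^0=\mathbb 1\{\Lambda^->y\}$. As $\Lambda^-$ is odd, $\operatorname{E}_\pi\phi_n^0(\pi\mathbf x)\xrightarrow p\alpha$. Let $\phi_n$ be any fixed-level permutation tests, and let $K>y$. Then
$$(\phi_n-\phi_n^0)(e^{\Lambda^-\wedge K}-e^y)\le0$$
pointwise. Since $\Lambda^+$ is invariant, it follows that
$$\operatorname{E}\big[(\phi_n-\phi_n^0)\,e^{\Lambda^+\wedge K+\Lambda^-\wedge K}\big]\le e^y\operatorname{E}\big[e^{\Lambda^+\wedge K}\operatorname{E}_\pi(\phi_n-\phi_n^0)(\pi\mathbf x)\big]\le o(1).$$

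The likelihood ratios $\mathcal L_n$ for the score $\theta\bar s$ have mean one, as does their limit in distribution, so they are uniformly integrable. By (8),
$$\lim_{K\to\infty}\limsup_n\operatorname{E}\big|\mathcal L_n-e^{\Lambda^+\wedge K+\Lambda^-\wedge K-\theta^2\|\bar s\|_J^2/2}\big|=0 .$$
Therefore $\limsup_n\operatorname{E}\{(\phi_n-\phi_n^0)\mathcal L_n\}\le0$. By Le Cam's third lemma, the power of $\phi_n^0$ tends to $\Phi(\theta\sqrt{v_-}-z_\alpha)$, which is the stated bound.

At an exchangeable $P$, the bootstrap and permutation tests of BASP differ from the test in case (a) of Theorem 5 by $o_P(1)$. This follows from Theorems 3 and 5 and Proposition 9. By contiguity, they obey the bound against $\theta\bar s$. By Le Cam's third lemma, the limit law of $Z_n^W$ along a local sequence depends on the score only through its shift. The bound therefore holds against $\theta s$ as well. ∎
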